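# Input Data Collection at a Finite Budget: Every Round of Adaptivity Costs a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to buy input data from $L$ independent sources in order to select the best of $k$ simulated solutions. The budget is finite, the input models may be nonparametric, and the simulator is an arbitrary black box. The benchmark is the Bayes-optimal policy that knows all mean functions and spends a budget $T$ in $r$ adaptive rounds. For every fixed $r$, we give an index policy that matches its probability of false selection up to a factor $1+\epsilon$, an additive error $\delta$, and the error of a classical selection subroutine. The policy spends $O(\epsilon^{-2}\log^{3r+1}(kL/\delta))\,T$ on data and calls the subroutine polynomially many times. We also show that the exponent must grow linearly in $r$. For $r\ge2$, no polynomial-time policy succeeds with budget $(\log L)^{(r-1)/25}T$ unless NP has randomized quasi-polynomial algorithms. A constant factor suffices for $r=1$. The best budget factor attainable in polynomial time is therefore $(\log L)^{\Theta(r-1)}$.

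## 1. Introduction

A simulation study compares solutions under input models fitted to data. The solution that is best under the fitted models need not be best in the real system. If more data can be bought from several sources, the decision maker must choose how much to buy from each. This ranking and selection (R&S) problem is adaptive, because a pilot sample from one source can change which other sources are worth sampling.

Song and Kim (2025) give it a Bayesian formulation. They select the *most probable best* (MPB) and optimize the exponential rate at which its posterior probability of optimality tends to one. Their optimality theory concerns a finite parameter set and a budget tending to infinity. They prove consistency for continuous parameters and leave nonparametric input models open. Their algorithm starts by simulating at every parameter vector, of which there are at least $2^L$ when each of $L$ sources has two candidate values.

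We study the finite-budget problem directly, with no restriction on the input families or the mean functions. We compare against the best policy that collects data in $r$ rounds. The case $r=1$ is a fixed sampling plan, and $r=2$ is a pilot study followed by a main study. We ask how much extra data a policy needs to match this benchmark when its simulation and computation are polynomial in $L$. The answer is a polylogarithmic factor for each round after the first.

The main difficulty is that a source can have almost no direct effect on the optimum and still show which other sources matter. An ordinary sensitivity index overlooks such a source. We therefore measure the sensitivity of the sensitivity indices themselves, and repeat this to depth $r$.

**Related Literature.** Ng and Chick (2006), Wu and Zhou (2017), Xu et al. (2020), and Wang and Zhou (2025) allocate input data using large-sample approximations. Ungredda et al. (2022) use a one-step value of information. Greedy guarantees for information gathering usually require diminishing returns, which the value of information in a decision problem need not have (Krause and Guestrin 2009, Chen and Waggoner 2016). Where such structure is present, Ghuge et al. (2021) study policies with few rounds.

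The closest results concern evaluating a Boolean function $f$ whose input bits must be bought. Exact optimization is #P-hard (Zong et al. 2026). Blanc et al. (2021) buy the bit with the largest influence per unit cost. They obtain error $O(\epsilon)$ at $\mathrm{Inf}(f)/\epsilon^2$ times the optimal cost for error $\epsilon$. The total influence $\mathrm{Inf}(f)$ can be polynomial in $L$ even when one round suffices. Blanc et al. (2022) smooth $f$ and obtain a cost cubic in the optimum. Both results compete with fully sequential policies and lose polynomial factors.

Several of our tools come from earlier work. The hybrid argument in Theorem 1 adapts that of O'Donnell et al. (2005). Our first-order index averages marginal contributions over random subsets, as Shapley effects do (Song et al. 2016). Proposition 1 follows the use of submodular minimization by Blais et al. (2019). Covering reductions for function evaluation appear in Allen et al. (2017), and Koch et al. (2024) amplify a vertex cover gap by exclusive-or.

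**Our contribution.** To our knowledge, Theorem 3 is the first polylogarithmic guarantee for arbitrary black-box functions against a benchmark with two or more rounds, even when one observation reveals a source exactly. It applies to nonparametric input models, and so gives a finite-budget answer to the question of Song and Kim. It rests on two new inequalities for nested sensitivity indices. Theorem 4 shows that its exponent has the right order in $r$.

**Paper Organization.** Section 2 states the model. Section 3 defines the indices and states the two inequalities. Section 4 presents the policy, and Section 5 gives the lower bound. All proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $L\ge2$ sources and $k\ge2$ solutions. Source $\ell$ has an unknown parameter $\theta^\ell$, and $\boldsymbol\theta=(\theta^1,\dots,\theta^L)$. Solution $i$ has a measurable mean function $\eta_i(\boldsymbol\theta)$. The optimum is $i_0(\boldsymbol\theta)=\arg\min_i\eta_i(\boldsymbol\theta)$, with ties broken by index.

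**Assumption 1.** The parameters $\theta^\ell$ lie in standard Borel spaces and are independent under the prior. Given $\boldsymbol\theta$, the sources are independent, and source $\ell$ produces i.i.d. observations whose law depends only on $\theta^\ell$. Each of its observations costs $c_\ell>0$.

For example, $\theta^\ell$ may be an entire distribution with a Dirichlet process prior.

**Assumption 2.** Given any data from source $\ell$, we can sample $\theta^\ell$ from its posterior and further observations from the posterior predictive law. At any $\boldsymbol\theta$, we can call a classical R&S subroutine that returns a random index $\hat\imath(\boldsymbol\theta)$. Different calls use independent randomness.

Let $\rho=\mathrm P(\hat\imath(\boldsymbol\theta)\ne i_0(\boldsymbol\theta))$, with $\boldsymbol\theta$ drawn from the prior. Simulation noise enters our bounds only through $\rho$. Suppose, for instance, that the subroutine compares averages of $n$ independent $\sigma^2$-sub-Gaussian outputs. Then for every $g>0$,
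$$\rho\le \mathrm P(\text{the two smallest means differ by less than }g)+k e^{-ng^2/(4\sigma^2)}.$$

An *$r$-round policy* makes $r$ successive purchases and then selects a solution. Each purchase may contain any numbers of observations from any sources. It may depend on the earlier purchases and on private randomness. The probability of false selection (PFS) is computed under the prior. Define
$$\mathrm{PFS}_r(T)=\inf\{\text{PFS of an $r$-round policy that always spends at most }T\}.$$
The infimum allows full knowledge of the $\eta_i$ and unlimited computation. The best final selection is the MPB, so $1-\mathrm{PFS}_r(T)$ is the supremum of its expected posterior probability of optimality.

One additional round can save a factor of order $L$. Suppose one unit-cost observation reveals a source. Let $\theta^1$ be uniform on $\{2,\dots,L\}$, let the other parameters be fair bits, and let the bit named by $\theta^1$ determine the optimum. Then $\mathrm{PFS}_2(2)=0$, whereas $\mathrm{PFS}_1((L-1)/2)\ge1/4$.

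### 2.1. Blocks and Seeds

Fix $T$ and put $b_j=2^jT/L$ for $0\le j\le\lceil\log_2L\rceil$, with $b_{-1}=0$. *Block* $v=(\ell,j)$ consists of observations $\lfloor b_{j-1}/c_\ell\rfloor+1,\dots,\lfloor b_j/c_\ell\rfloor$ of source $\ell$, and may be empty. Its *price* is $b(v)=b_j$. This price pays for the block and all earlier blocks of that source. Let $V$ be the set of blocks, and write
$$N=|V|=L(1+\lceil\log_2L\rceil),\qquad J=\lceil\log_2N\rceil .$$

Generate the blocks of each source in order from their predictive laws, and finally draw $\theta^\ell$ from its posterior. Let $x_v$ be the *seed* of block $v$, meaning the random numbers used to generate it. The seeds are independent. This construction gives the data and $\boldsymbol\theta$ their correct joint law, so we may assume in the analysis that the real data arise this way. Define
$$p_i(x)=\mathrm P(\hat\imath(\boldsymbol\theta)=i\mid x),\qquad p=(p_1,\dots,p_k).$$

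We say that a policy *reads* $x_v$ when it obtains block $v$. Our policy never needs the seed of a purchased block. Everything it computes depends on such seeds only through the observed data.

A policy that spends $s_\ell$ on source $\ell$ needs the blocks up to the first $j$ with $b_j\ge s_\ell$. Their prices sum to at most $2b_j\le 2T/L+4s_\ell$. Hence
$$\text{a policy with budget }T\text{ needs blocks of total price at most }6T.\tag{1}$$

## 3. Nested Sensitivity Indices

For $B\subseteq V$, let $\mathrm E_B$ integrate out the seeds in $B$, and write $\mathrm E_v$ for $\mathrm E_{\{v\}}$. For $a,b\ge0$, put $\Delta(a,b)=(a-b)^2/(a+b)$, with $\Delta(0,0)=0$. For a function $w(x)$ with values in $[0,1]$, define
$$D_{B,v}w=\mathrm E_v\,\Delta\big(\mathrm E_{B\setminus v}w,\ \mathrm E_Bw\big)\quad\text{if }v\in B,\qquad D_{B,v}w=0\quad\text{if }v\notin B.$$

Consider an observer who knows all seeds outside $B$. Then $D_{B,v}w$ measures how much learning $x_v$ would change that observer's forecast of $w$. It is again a $[0,1]$-valued function of $x$, so the operation can be repeated.

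A *random hidden set* is drawn by choosing $j$ uniformly from $\{0,\dots,J-1\}$ and including each block independently with probability $2^{j-J}$. Let $B_1,\dots,B_r$ be independent random hidden sets.

**Definition 1.** Suppose the seeds in $S\subseteq V$ have been read. For $0\le a\le r$, the *weights of order $a$* are
$$W_{i,v_1,\dots,v_a}(S)=D_{B_a\setminus S,\,v_a}\cdots D_{B_1\setminus S,\,v_1}\,p_i .$$
The *nested sensitivity index* of block $v$ is
$$I_v(S)=\sum_{a=1}^r\ \sum_{i=1}^k\ \sum_{v_1,\dots,v_{a-1}\in V}\mathrm E\big[W_{i,v_1,\dots,v_{a-1},v}(S)\ \big|\ x_S\big].$$
The expectation is over the hidden sets and the unread seeds.

An *$r$-round reading rule* chooses disjoint sets $Q_1,\dots,Q_r$ of unread seeds. The set $Q_a$ is measurable with respect to $\mathcal G_{a-1}$, where $\mathcal G_a$ is generated by the rule's private randomness and the seeds read in its first $a$ rounds. Write $Q=\bigcup_aQ_a$. Square roots of vectors are taken coordinatewise.

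**Theorem 1.** *Fix $S$ and condition on $x_S$. For every $r$-round reading rule,*
$$\mathrm E\Big\|\sqrt{\mathrm E[p\mid\mathcal G_r]}-\sqrt{\mathrm Ep}\Big\|^2\le(32rJ^2)^r\sum_{v\notin S}\mathrm P(v\in Q)\,I_v(S).$$

Thus, if a cheap $r$-round rule can still learn much about the optimum, some block has a large index relative to its price. The next result shows that large indices cannot keep appearing. Let $\mathsf H$ denote Shannon entropy.

**Theorem 2.** *Fix $S_0$ and condition on $x_{S_0}$. Read the remaining seeds one at a time in any adaptive order $z_1,z_2,\dots$, and put $S_n=S_{n-1}\cup\{z_n\}$. For $0<\gamma\le1/e$ and $\Lambda=\log(1/\gamma)$,*
$$\mathrm E\sum_nI_{z_n}(S_{n-1})\le4(32\Lambda)^{r-1}\big(\mathsf H(\mathrm Ep)+\gamma kN^{r+1}\big).$$

For $r=1$, this follows from the chain rule for entropy. At higher orders, the function whose sensitivity is measured changes as data arrive. The proof shows that its total expected drift grows by only a factor $O(\Lambda)$ from one order to the next.

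## 4. Sequential Allocation of the Data Budget

Fix $\epsilon,\delta\in(0,1]$, and set
$$\gamma=\frac{\delta}{8kN^{r+1}},\qquad\Lambda=\log\frac1\gamma,\qquad\kappa=\frac{48}{\epsilon^2}\,(1024\,rJ^2\Lambda)^r\Big\lceil\log\frac3\delta\Big\rceil.\tag{2}$$

> **Algorithm 1: Nested Sensitivity Sampling**
>
> 1. Set $S=\emptyset$.
> 2. Estimate $I_v(S)$ for every $v\notin S$ by the Monte Carlo scheme of Section EC.2.1. Call the estimate $\hat I_v$.
> 3. Choose $v\notin S$ maximizing $\hat I_v/b(v)$. If paying $b(v)$ would take the total paid above $\kappa T$, go to Step 5.
> 4. Pay $b(v)$. Collect block $v$ and all earlier blocks of its source, and add them to $S$. If $S\ne V$, return to Step 2.
> 5. Call the subroutine at $\lceil18/\delta^2\rceil$ independent posterior draws of $\boldsymbol\theta$. Return the most frequent answer.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $r\ge1$. For every $T>0$, Algorithm 1 spends at most*
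$$\kappa T=O_r\big(\epsilon^{-2}\log^{3r+1}(kL/\delta)\big)\,T$$
*on input data, and its probability of false selection satisfies*
$$\mathrm{PFS}\le(1+\epsilon)\,\mathrm{PFS}_r(T)+3\rho+\delta.$$
*It makes $(kL/(\epsilon\delta))^{O(r^2)}$ subroutine calls, sampler calls, and arithmetic operations.*

The number of subroutine calls does not depend on $T$, the costs, or the size of the parameter spaces. No continuity or other structure is required of the $\eta_i$. The data cost is only polylogarithmic in $1/\delta$, so the guarantee remains informative when the benchmark's PFS is small. Algorithm 1 itself may use more than $r$ rounds.

### 4.1. A Single Round

For $r=1$, the logarithms can be removed at the cost of a constant factor in the PFS.

**Proposition 1.** *Under Assumptions 1 and 2, a one-round plan of cost at most $12T$ with*
$$\mathrm{PFS}\le4\,\mathrm{PFS}_1(T)+5\rho+\delta$$
*can be found with a number of calls and operations polynomial in $k$, $L$, and $1/\delta$.*

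## 5. A Matching Lower Bound

Call an instance *elementary* if it has the following properties:

- There are two solutions, and each $\theta^\ell$ is a uniform bit string.
- One observation from source $\ell$ costs one and reveals $\theta^\ell$.
- The mean functions are given by an explicit circuit, so we may take $\rho=0$.

**Theorem 4.** *Fix $r\ge2$. Suppose a randomized polynomial-time policy, using any number of rounds, has the following guarantee. On every elementary instance with $\mathrm{PFS}_r(T)\le1/100$, it spends at most $(\log L)^{(r-1)/25}T$ and has $\mathrm{PFS}\le1/3$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

Combining this with Theorem 3 and Proposition 1 gives the following classification.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Fix $k$, and take $\rho=0$. Consider the budget factor that a polynomial-time policy needs in order to attain $\mathrm{PFS}\le1/3$ whenever $\mathrm{PFS}_r(T)\le1/100$.*

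*(a) For $r=1$, a constant suffices.*

*(b) For each fixed $r\ge2$, the factor $O(\log^{3r+1}L)$ suffices and $(\log L)^{(r-1)/25}$ does not.*

*(c) If the benchmark may use arbitrarily many rounds, no polylogarithmic factor suffices.*

## 6. Conclusion

The number of adaptive rounds in the benchmark determines how closely an efficient policy can approach optimal input data collection. Against any fixed number of rounds, nested sensitivity indices lose only a polylogarithmic factor, for arbitrary simulators and nonparametric input models. Under the stated complexity assumption, the exponent must be linear in the number of rounds.

These are guarantees on orders of growth. The constants are large, and we have not tested the policy numerically. Simulation effort is bounded separately and is not deducted from the data budget. Reducing that effort is the main obstacle to practical use. The exact coefficient of $r$ in the exponent also remains open.

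## References

Allen SR, Hellerstein L, Kletenik D, Ünlüyurt T (2017) Evaluation of monotone DNF formulas. *Algorithmica* 77.

Blais E, Canonne CL, Eden T, Levi A, Ron D (2019) Tolerant junta testing and the connection to submodular optimization and function isomorphism. *ACM Trans. Comput. Theory* 11(4).

Blanc G, Lange J, Tan LY (2021) Query strategies for priced information, revisited. *SODA*. arXiv:2010.11381.

Blanc G, Lange J, Tan LY (2022) Reconstructing decision trees. *ICALP*. arXiv:2012.08735.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Chen Y, Waggoner B (2016) Informational substitutes. *FOCS*. arXiv:1703.08636.

Ghuge R, Gupta A, Nagarajan V (2021) The power of adaptivity for stochastic submodular cover. *ICML*.

Håstad J (2001) Some optimal inapproximability results. *J. ACM* 48(4).

Koch C, Strassle C, Tan LY (2024) Superconstant inapproximability of decision tree learning. *COLT*.

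Krause A, Guestrin C (2009) Optimal value of information in graphical models. *J. Artificial Intelligence Res.* 35.

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art* (Springer).

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4).

Ng SH, Chick SE (2006) Reducing parameter uncertainty for stochastic systems. *ACM Trans. Model. Comput. Simul.* 16(1).

O'Donnell R, Saks M, Schramm O, Servedio RA (2005) Every decision tree has an influential variable. *FOCS*.

Song E, Kim T (2025) Optimizing input data collection for ranking and selection. arXiv:2502.16659.

Song E, Nelson BL, Staum J (2016) Shapley effects for global sensitivity analysis: Theory and computation. *SIAM/ASA J. Uncertain. Quantif.* 4(1).

Ungredda J, Pearce M, Branke J (2022) Bayesian optimisation vs. input uncertainty reduction. *ACM Trans. Model. Comput. Simul.* 32(3).

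Wang Y, Zhou E (2025) Ranking and selection with simultaneous input data collection. arXiv:2503.11773.

Wu D, Zhou E (2017) Ranking and selection under input uncertainty: A budget allocation formulation. *Winter Simulation Conference*.

Xu J, Glynn PW, Zheng Z (2020) Joint resource allocation for input data collection and simulation. *Winter Simulation Conference*.

Zong X, Lehtonen T, Rintanen J (2026) Cost-optimal decision diagrams for stochastic Boolean function evaluation. arXiv:2606.24672.

---

# Electronic Companion

We repeatedly use the following fact. Conditional on the history of an adaptive reading rule, the unread seeds are independent and have their original laws. This remains true if a fixed set of further seeds is revealed. Lemmas EC.1 and EC.2 are proved in Section EC.4.

## EC.1. Proofs of Statements in Section 3

### EC.1.1. Proof of Theorem 1

We condition on $x_S$ and intersect every set of blocks with $V\setminus S$. For a $[0,1]$-valued function $w$, define
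$$\mathcal E_a(w)=\mathrm E\Big(\sqrt{\mathrm E[w\mid\mathcal G_a]}-\sqrt{\mathrm Ew}\Big)^2 .$$
Thus $\mathcal E_0(w)=0$. Let $B(t)$ contain each block with probability $t$, independently of everything else. Put
$$F_t=\sqrt{\mathrm E\big[\mathrm E_{B(t)}w\mid\mathcal G_r\big]},\qquad C_t=\mathrm E\sum_{v\in Q}D_{B(t),v}w .$$
Both expectations also average over $B(t)$. We have $\mathcal E_r(w)=\mathrm E(F_0-F_1)^2$.

**Step 1.** For $0\le t<t'\le1$ and $s=(t'-t)/(1-t)$,
$$\mathrm E(F_{t'}-F_t)^2\le2rs\ \mathrm E\sum_{v\in Q\setminus B(t)}D_{B(t)\cup v,\,v}\,w.\tag{EC.1}$$

*Proof of Step 1.* Write $B=B(t)$ and $g=\sqrt{\mathrm E_Bw}$. Mark each block independently with probability $s$, and draw one independent replacement seed for each marked block. Let $y^a$ be $x$ with the replacements made at all marked blocks outside $Q_1\cup\dots\cup Q_a$. The sets $Q_a$ are always those chosen on the original $x$.

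In $y^0$ all marked seeds are replaced, so $F_{t'}^2=\mathrm E[g(y^0)^2\mid\mathcal G_r]$. In $y^r$ only unread seeds are replaced, so $F_t^2=\mathrm E[g(y^r)^2\mid\mathcal G_r]$. The triangle inequality for conditional $L^2$ norms and Cauchy–Schwarz give
$$\mathrm E(F_{t'}-F_t)^2\le\mathrm E\big(g(y^0)-g(y^r)\big)^2\le r\sum_{a=1}^r\mathrm E\big(g(y^{a-1})-g(y^a)\big)^2 .$$

Condition on $B$ and $\mathcal G_{a-1}$. Then $Q_a$ is fixed, and $y^a$ has the same law as $x$. We obtain $y^{a-1}$ from $y^a$ by resampling the marked seeds in $Q_a$. These marks are independent of $y^a$.

Resampling a fixed set of seeds gives a mean squared difference equal to twice the expected variance over that set. By the Efron–Stein inequality (Boucheron et al. 2013), that expected variance is at most the sum of the expected one-seed variances. Therefore
$$\mathrm E\big(g(y^{a-1})-g(y^a)\big)^2\le2s\ \mathrm E\sum_{v\in Q_a}\mathrm{Var}_v\,g(x).$$

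For $v\in B$, the variance is zero. For $v\notin B$, Lemma EC.1 gives
$$\mathrm{Var}_v\,g\le\mathrm E_v\big(g-\sqrt{\mathrm E_vg^2}\big)^2\le D_{B\cup v,\,v}\,w.$$
Summing over $a$ proves (EC.1). ∎

**Step 2.** For a random hidden set $B$,
$$\mathcal E_r(w)\le16rJ^2\ \mathrm E\sum_{v\in Q}D_{B,v}w.$$

*Proof of Step 2.* Let $t_j=2^{j-J}$. For $0<t<1$, adding $v$ to a set multiplies its probability under $B(t)$ by $t/(1-t)$. The right side of (EC.1) therefore equals $2rC_t(t'-t)/t$. Hence
$$\mathrm E(F_{t_{j+1}}-F_{t_j})^2\le2rC_{t_j}\qquad(0\le j<J).$$

Since $t_0\le1/N$, we have $\mathrm P(B(t_0)=\{v\})\ge t_0/3$. Applying (EC.1) with $t=0$ gives $\mathrm E(F_{t_0}-F_0)^2\le6rC_{t_0}$.

Cauchy–Schwarz over these $J+1\le2J$ increments yields $\mathcal E_r(w)\le16rJ\sum_{j<J}C_{t_j}$. This is the claim. ∎

**Step 3.** We remove one round. The event $\{v\in Q\}$ belongs to $\mathcal G_{r-1}$, because the last set is chosen before it is read. For any $[0,1]$-valued function $w'$, the inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ gives
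$$\mathrm E\big[\mathbf 1\{v\in Q\}w'\big]=\mathrm E\big[\mathbf 1\{v\in Q\}\,\mathrm E[w'\mid\mathcal G_{r-1}]\big]\le2\,\mathrm P(v\in Q)\,\mathrm Ew'+2\,\mathcal E_{r-1}(w').$$

Apply this with $w'=D_{B,v}w$ for each fixed $B$. With $A=32rJ^2$, Step 2 becomes
$$\mathcal E_r(w)\le A\sum_v\Big(\mathrm P(v\in Q)\,\mathrm E\,D_{B,v}w+\mathrm E\big[\mathcal E_{r-1}(D_{B,v}w)\big]\Big),$$
where the last outer expectation is over $B$.

The first $r-1$ rounds form a reading rule whose read set is contained in $Q$. We can therefore iterate, using a fresh hidden set each time, until we reach $\mathcal E_0=0$. A weight of order $a$ with last index $v$ receives a coefficient of at most $A^a\,\mathrm P(v\in Q)$. Taking $w=p_i$ and summing over $i$ proves the theorem. ∎

### EC.1.2. Proof of Theorem 2

Condition on $B_1,\dots,B_r$, which are independent of the seeds and the reading order.

A weight of order $a-1$ does not depend on the unread seeds in $B_1\cup\dots\cup B_{a-1}$. Replacing $B_a$ by $B_1\cup\dots\cup B_a$ therefore changes no weight. We may thus assume
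$$\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_r .$$

Let $\mathcal H^a_n$ be generated by the rule's private randomness, its first $n$ readings, and all seeds outside $B_a$. Then $\mathcal H^{a+1}_n\subseteq\mathcal H^a_n$. For an index tuple $\tau=(i,v_1,\dots,v_a)$, write
$$w_n^\tau=W_\tau(S_n),\qquad d_n^\tau=\mathrm E[w_n^\tau\mid\mathcal H^a_{n-1}]-w_{n-1}^\tau .$$
The weight $w^\tau_n$ is $\mathcal H^a_n$-measurable. It is unchanged at step $n$ if $z_n\notin B_a$.

With sums over tuples of order $a$, define the total negative drift and the total weight of the seeds being read:
$$R_a=\sum_\tau\sum_n\mathrm E(-d_n^\tau)_+,\qquad K_a=\sum_\tau\sum_n\mathrm E\big[\mathbf 1\{v_a=z_n\}\,w_{n-1}^\tau\big].$$
The left side of the theorem is the average of $\sum_{a=1}^rK_a$ over the hidden sets.

A weight becomes zero when its last index is read, so $K_a\le R_a$. For $a\ge1$, all weights are zero at the end. Thus $\mathrm Ew^\tau_0+\sum_n\mathrm Ed^\tau_n=0$, and
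$$\sum_\tau\Big(\mathrm Ew^\tau_0+\sum_n\mathrm E|d^\tau_n|\Big)=2R_a\qquad(a\ge1).\tag{EC.2}$$

**Step 1.** We have $K_1\le2\mathsf H(\mathrm Ep)$. For $1\le a<r$,
$$K_{a+1}\le8\Lambda R_a+2\gamma kN^{a+1}.$$

*Proof of Step 1.* Fix a tuple $\tau$ of order $a\ge0$, drop its superscript, and put $Y_n=\mathrm E[w_n\mid\mathcal H^{a+1}_n]$.

The weight $W_{\tau,z_n}(S_{n-1})$ is zero unless $z_n\in B_{a+1}\setminus B_a$. In that case $w_n=w_{n-1}$, and the weight equals $\mathrm E[\Delta(Y_n,Y_{n-1})\mid\mathcal H^{a+1}_{n-1}]$. The contribution of $\tau$ to $K_{a+1}$ is therefore at most $\sum_n\mathrm E\,\Delta(Y_n,Y_{n-1})$.

For $a=0$ and $\tau=i$, the process $Y_n$ is a martingale. Apply Lemma EC.1 with the function $\varphi(y)=y\log y$, which is convex and nonpositive on $[0,1]$. Telescoping and Jensen's inequality give
$$\sum_n\mathrm E\,\Delta(Y_n,Y_{n-1})\le2\,\mathrm E[\varphi(Y_{\rm end})-\varphi(Y_0)]\le-2\varphi(\mathrm Ep_i).$$
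Summing over $i$ proves the first claim.

For $a\ge1$, take $\varphi(y)=(y+\gamma)\log(y+\gamma)-y$. Then $|\varphi'|\le\Lambda$ on $[0,1]$. Separating the cases $y+y'\ge2\gamma$ and $y+y'<2\gamma$, and then using Lemma EC.1, gives
$$\Delta(y',y)\le2\Delta(y'+\gamma,y+\gamma)+2\gamma\le4\big[\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)\big]+2\gamma .$$

Now $Y_{\rm end}=0$, and
$$\mathrm E[Y_n-Y_{n-1}\mid\mathcal H^{a+1}_{n-1}]=\mathrm E[d_n\mid\mathcal H^{a+1}_{n-1}].$$
There are at most $N$ steps, so telescoping yields
$$\sum_n\mathrm E\,\Delta(Y_n,Y_{n-1})\le4\Lambda\Big(\mathrm Ew_0+\sum_n\mathrm E|d_n|\Big)+2\gamma N.$$
Sum over the $kN^a$ tuples and use (EC.2). ∎

**Step 2.** We have $R_1=K_1$. For $1\le a<r$,
$$R_{a+1}\le K_{a+1}+24\Lambda R_a+12\gamma kN^{a+2}.$$

*Proof of Step 2.* Fix $\tau$ of order $a$ and a step $n$. Write $z=z_n$ and $B=B_{a+1}\setminus S_{n-1}$. If $z\notin B$, no weight of order $a+1$ changes.

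Suppose $z\in B$. The negative drift of the tuple $(\tau,z)$ is counted in $K_{a+1}$. For $v\ne z$, joint convexity of $\Delta$ gives
$$\mathrm E_z\,D_{B\setminus z,\,v}\,w_n\ \ge\ D_{B,v}\,w_n\ =\ D_{B,v}(w_{n-1}+d_n).$$
The equality holds because $w_{n-1}+d_n$ is either $w_n$ or $\mathrm E_zw_n$, and both arguments of $\Delta$ in $D_{B,v}$ integrate out $x_z$.

The negative drifts of these tuples therefore sum to at most
$$\sum_{v\in B}\big(D_{B,v}w_{n-1}-D_{B,v}(w_{n-1}+d_n)\big)_+ .$$
For $a=0$ this is zero, since $d_n=0$. For $a\ge1$, Lemma EC.2 bounds it by $12\Lambda\,\mathrm E_B|d_n|+12N\gamma$. Take expectations, sum over $n$ and $\tau$, and use (EC.2). ∎

Put $\xi=\gamma kN^{r+1}$. Steps 1 and 2 give
$$R_1\le2\mathsf H(\mathrm Ep),\qquad R_{a+1}\le32\Lambda R_a+14\xi .$$
Since $\Lambda\ge1$, we have $R_{a+1}+\xi\le32\Lambda(R_a+\xi)$. Summing the geometric series,
$$\sum_{a=1}^rK_a\le\sum_{a=1}^rR_a\le4(32\Lambda)^{r-1}\big(\mathsf H(\mathrm Ep)+\xi\big).$$
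Averaging over the hidden sets completes the proof. ∎

## EC.2. Proofs of Statements in Section 4

Throughout, $A=32rJ^2$ and $\epsilon_0=\epsilon/4$.

### EC.2.1. Estimating the Indices

Fix $\zeta\in(0,1)$ and $m=\lceil\zeta^{-2}\rceil$. Given values for the unread seeds, generate the corresponding blocks from the observed data. Then draw $\boldsymbol\theta$ and call the subroutine. Averaging $m$ repetitions estimates $p_i(x)$ with mean absolute error at most $\zeta$.

Suppose $w$ has a $[0,1]$-valued estimator with mean absolute error at most $\zeta'\ge\zeta$ at every point. Estimate $D_{B,v}w$ as follows.

1. Estimate $\mathrm E_Bw$ by averaging over $m$ independent draws of $x_B$.
2. For each of $m$ independent draws of $x_v$, estimate $\mathrm E_{B\setminus v}w$ in the same way.
3. Average the $m$ resulting values of $\Delta$.

Each inner estimate has mean absolute error at most $2\zeta'$. By Lemma EC.1, $\Delta$ is $3$-Lipschitz in each argument. The result therefore has error at most $12\zeta'+\zeta\le13\zeta'$. It uses at most $2m^2$ evaluations of the estimator for $w$.

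Iterate this construction, and then average over $m$ draws of the hidden sets and unread seeds. Each term of Definition 1 is estimated with mean absolute error at most $14^r\zeta$, using at most $2^rm^{2r+2}$ subroutine calls.

Let $\mathrm{Err}$ be the sum of $|\hat I_v-I_v|$ over all blocks and iterations, with the algorithm continued until $S=V$. There are at most $N$ iterations, so $\mathrm E\,\mathrm{Err}\le rkN^{r+1}14^r\zeta$. Take
$$\zeta=\frac{\epsilon_0\delta}{96\,A^rL\,rkN^{r+1}14^r},\qquad\text{so that}\qquad\frac{12A^rL}{\epsilon_0}\,\mathrm E\,\mathrm{Err}\le\frac\delta8.\tag{EC.3}$$
The total number of calls and operations is $(kL/(\epsilon\delta))^{O(r^2)}$.

### EC.2.2. Proof of Theorem 3

The budget bound holds by construction, and Section EC.2.1 bounds the effort. It remains to bound the PFS.

Let $G$ be a fresh output of the subroutine at the true $\boldsymbol\theta$. It is used only in the analysis, and its law given $x$ is $p(x)$. Fix an $r$-round policy with budget $T$, run on the same data streams, and let $G'$ be its selection.

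Let $\mathcal F_n$ contain all internal random numbers of Algorithm 1 and the seeds read in its first $n$ purchases. Define
$$u_n=\mathrm E[p\mid\mathcal F_n],\qquad e_n=1-\max_iu_{n,i},\qquad a_n=\mathrm P(G'\ne G\mid\mathcal F_n).$$
Then $e_n$ is a supermartingale, and $a_n$ is a martingale with mean $\bar a=\mathrm P(G'\ne G)$.

Let $\Gamma_n$ be the true index divided by the price of the block chosen next. Put $\Gamma_n=0$ if no block remains.

**Step 1.** For every $n$,
$$e_n\le(1+\epsilon_0)a_n+\frac{12A^r}{\epsilon_0}\big(T\,\Gamma_n+L\,\mathrm{Err}\big).\tag{EC.4}$$

*Proof of Step 1.* Given $\mathcal F_n$, the competing policy defines an $r$-round reading rule on the unread seeds. By (1), its total price is at most $6T$. Put $u'=\mathrm E[p\mid\mathcal F_n,\mathcal G_r]$. Young's inequality gives
$$e_n\le\sum_{i\ne G'}u_{n,i}\le(1+\epsilon_0)\sum_{i\ne G'}u'_i+\frac2{\epsilon_0}\big\|\sqrt{u'}-\sqrt{u_n}\big\|^2 .$$

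Take conditional expectations given $\mathcal F_n$. The sum on the right has conditional mean $a_n$. By Theorem 1, the squared norm has conditional mean at most $6TA^r\max_vI_v/b(v)$. Every price is at least $T/L$, so this maximum is at most $\Gamma_n+(L/T)\,\mathrm{Err}$. ∎

For $s\ge0$, let $n(s)$ be the number of purchases made if the spending limit is $s$. This is a bounded stopping time. The function $f(s)=\mathrm E\,e_{n(s)}$ is nonincreasing, and $\mathrm E\,a_{n(s)}=\bar a$. Put
$$U=3(32A\Lambda)^r\,T/\epsilon_0^2 .$$

**Step 2.** For every $s\ge0$,
$$f(s+U)\le(1+\epsilon_0)\bar a+\epsilon_0f(s)+\delta/4.\tag{EC.5}$$

*Proof of Step 2.* While blocks remain, $n(t)$ keeps each value on an interval whose length is the price of the next block. Hence $\int_s^{s+U}\Gamma_{n(t)}\,dt$ is at most the sum of the indices of the blocks chosen after purchase $n(s)$.

Apply Theorem 2 conditionally on $\mathcal F_{n(s)}$. Within each purchase, reveal the chosen seed first and its unread predecessors afterward. All indices are nonnegative, so
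$$\mathrm E\int_s^{s+U}\Gamma_{n(t)}\,dt\le4(32\Lambda)^{r-1}\big(\mathrm E\,\mathsf H(u_{n(s)})+\delta/8\big).$$

Compare $u_n$ with the subprobability vector that gives mass $1-\gamma$ to its largest coordinate and $\gamma/k$ to each other coordinate. Entropy is at most cross-entropy, so
$$\mathsf H(u_n)\le e_n\log(k/\gamma)+2\gamma\le2\Lambda e_n+2\gamma .$$
The expected integral is therefore at most $8\Lambda(32\Lambda)^{r-1}(f(s)+\delta/8)$.

Take expectations in (EC.4) at time $n(t)$, and average over $t\in[s,s+U]$. Monotonicity of $f$, the definition of $U$, and (EC.3) give
$$f(s+U)\le(1+\epsilon_0)\bar a+\epsilon_0\big(f(s)+\delta/8\big)+\delta/8 .$$
This implies (EC.5). ∎

By (2), $\kappa T=PU$ with $P=\lceil\log(3/\delta)\rceil$. Iterating (EC.5) and using $\epsilon_0\le1/4$ gives
$$f(\kappa T)\le\frac{1+\epsilon_0}{1-\epsilon_0}\,\bar a+\frac\delta3+4^{-P}\le(1+\epsilon)\bar a+\frac{2\delta}3 .$$

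Step 5 of the algorithm estimates the final vector $u_n$ by an empirical vector $\hat u$ from $m'=\lceil18/\delta^2\rceil$ draws. Selecting its largest coordinate increases the probability of disagreeing with $G$ by at most
$$\sqrt2\,\mathrm E\|\hat u-u_n\|\le\sqrt{2/m'}\le\delta/3 .$$

Finally, $\mathrm P(G\ne i_0)=\rho$ and $\bar a\le\mathrm P(G'\ne i_0)+\rho$. Therefore
$$\mathrm{PFS}\le(1+\epsilon)\,\mathrm P(G'\ne i_0)+3\rho+\delta .$$
Take the infimum over competing policies. ∎

### EC.2.3. Proof of Proposition 1

Let $e(S)$ be the smallest probability of error in predicting $G$ from $x_S$, and put
$$\Phi(S)=1-\mathrm E\big\|\mathrm E[p\mid x_S]\big\|^2 .$$
Every probability vector $u$ satisfies $1-\max_iu_i\le1-\|u\|^2\le2(1-\max_iu_i)$. Hence $e(S)\le\Phi(S)\le2e(S)$.

The orthogonal Hoeffding decomposition $p=\sum_{R\subseteq V}p_R$ gives $\Phi(S)=1-\sum_{R\subseteq S}\mathrm E\|p_R\|^2$. Thus $\Phi$ is nonincreasing and submodular.

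Its extension $\bar\Phi(y)=\int_0^1\Phi(\{v:y_v\ge t\})\,dt$ is therefore convex on $[0,1]^V$. The successive differences of $\Phi$, with blocks added in decreasing order of $y_v$, form a subgradient (Lovász 1983).

The value $\Phi(S)$ is the probability that two subroutine calls disagree when their seeds coincide on $S$ and are otherwise independent. So $O(N)$ calls give an unbiased subgradient in $[-1,1]^V$.

Run projected stochastic subgradient descent on $\{y\in[0,1]^V:\sum_vb(v)y_v\le6T\}$. The diameter and the subgradient norms are at most $\sqrt N$. After $O(N^2/\delta^2)$ steps, the averaged iterate $y$ has expected optimality gap at most $\delta/4$ (Nemirovski et al. 2009). By (1), some feasible set $S^*$ has $e(S^*)\le\mathrm{PFS}_1(T)+\rho$.

Buy $S=\{v:y_v\ge1/2\}$, at total price at most $12T$. Monotonicity gives $\Phi(S)\le2\bar\Phi(y)$, so
$$\mathrm E\,e(S)\le2\Phi(S^*)+\delta/2\le4\,\mathrm{PFS}_1(T)+4\rho+\delta/2 .$$
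The earlier blocks included in these purchases can only reduce the optimal prediction error. Select as in Step 5 of Algorithm 1, which adds at most $\delta/3$. Replacing $G$ by $i_0$ adds at most $\rho$. ∎

## EC.3. Proof of Theorem 4

We use the following consequence of Håstad (2001). Given a graph on $n$ vertices with at least one edge and an integer $\tau\ge1$, it is NP-hard to distinguish between two cases:

- **YES:** some vertex cover has size at most $\tau$.
- **NO:** every vertex cover has size at least $1.1\tau$.

Put $h=r-1$. We take $n$ sufficiently large in terms of $h$.

**Step 1: a hypergraph with a larger gap.** Let $H_1$ be the graph. To form $H_{j+1}$, replace each vertex of the graph by a copy of $H_j$. For each graph edge $\{u,v\}$, include every union of an edge from copy $u$ and an edge from copy $v$.

A set covers $H_{j+1}$ exactly when the copies that it covers form a vertex cover of the graph. The cover number of $H_j$ is thus the $j$th power of that of the graph.

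Take $H=H_s$ with $s=\lceil\log_2\log_2n\rceil$. It has $\nu=n^s$ vertices and edges of size $d=2^s\le2\log_2n$. Put $t=\tau^s$ and $g=1.1^s\ge(\log_2n)^{0.13}$. The cover number of $H$ is at most $t$ in the YES case and at least $gt$ in the NO case.

**Step 2: the instance.** Choose $q=2^{-a}$, with $a$ an integer, such that $200h\nu^h\le1/q<400h\nu^h$. Put $M=2q^{-2d}$.

Build a tree of height $h$. Every internal node has $M\nu$ children, arranged as $M$ copies of the vertex set of $H$. The leaves are the sources, so $L=(M\nu)^h$.

A node at height $j$ has a value of $a(h-j)+1$ bits. Leaf values are independent and uniform. A nonroot node is *flagged* if its first $a$ bits are zero. Its remaining bits are its *payload*.

A copy *fires* if its flagged children contain an edge of $H$. The value of an internal node is the exclusive-or of the payloads of all flagged children in its firing copies.

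Let $\eta_1$ be the root bit, and let $\eta_2=1-\eta_1$. There are at most $\nu^d\le M$ hyperedges, so the circuit has size polynomial in $L$. Also,
$$\log L=O_h(ds\log n)\le\log^3n .$$

**Step 3: values that remain nearly uniform.** Fix a set $S$ of observed leaves. Call a leaf *open* if it belongs to $S$. Call an internal node *open* if its open children cover $H$ in more than half of its copies.

We claim that, for any values of the observed leaves, the conditional law of a node that is not open is within total variation distance $q$ of uniform.

Let $\varepsilon_j$ be the largest such distance at height $j$. Then $\varepsilon_0=0$. A node that is not open has $M/2$ copies, each containing an edge with no open child. Choose one such edge in each of these copies.

The children are conditionally independent. Replacing those in the chosen edges by uniform values changes their joint law by at most $dM\varepsilon_{j-1}$. After this replacement, some chosen edge is entirely flagged except with probability
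$$(1-q^d)^{M/2}\le e^{-\sqrt{M/2}}.$$

Condition on which children are flagged. If a chosen edge is entirely flagged, the exclusive-or contains an independent uniform payload, and is therefore uniform. Hence
$$\varepsilon_j\le dM\varepsilon_{j-1}+e^{-\sqrt{M/2}}.$$
For $j\le h$, this gives $\varepsilon_j\le h(dM)^he^{-\sqrt{M/2}}\le q$, proving the claim.

Taking $S=\emptyset$ also shows that each nonroot node is flagged with probability at most $2q$.

**Step 4: the YES case.** Fix a cover of $H$ of size at most $t$. Call the root *main*. Call a child of a main node *main* if its vertex belongs to this cover.

In round 1, read all main leaves. This costs at most $(Mt)^h$.

In round $j+1$, for $1\le j\le h$, consider every main node at height $j$. The values of its main children are already known. A copy with no flagged main child cannot fire. Read all leaves below each of its other copies, which determines the node's value.

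The expected cost of round $j+1$ is at most
$$(Mt)^{h-j}\cdot M\cdot2qt\cdot\nu(M\nu)^{j-1}\le2q\nu^h(Mt)^h .$$
The expected total cost after round 1 is therefore at most $(Mt)^h/100$.

Set $T=2(Mt)^h$, and stop and guess if the next round would exceed this budget. Markov's inequality gives $\mathrm{PFS}_r(T)\le1/100$.

**Step 5: the NO case.** Every open internal node has at least $Mgt/2$ open children. An open root thus requires at least $(Mgt/2)^h$ observed leaves. For large $n$,
$$\frac{(Mgt/2)^h}{T}=\frac12\Big(\frac g2\Big)^h>(\log n)^{3h/25}\ge(\log L)^{h/25}.$$

Any policy with budget $(\log L)^{h/25}T$ therefore ends with a root that is not open. Step 3 holds for every observed set and every assignment to it, so it applies to adaptive policies. Such a policy has PFS at least $1/2-q\ge0.49$.

**Step 6: the reduction.** Run the assumed policy on a constant number of independent draws of $\boldsymbol\theta$, aborting any run that would exceed the budget. Its error frequency distinguishes $\mathrm{PFS}\le1/3$ from $\mathrm{PFS}\ge0.49$ with bounded error. The total time is $L^{O(1)}=2^{O(\log^3n)}$. ∎

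## EC.4. Auxiliary Results

**Lemma EC.1.** *The function $\Delta$ is jointly convex on $[0,\infty)^2$ and satisfies $0\le\Delta(a,b)\le|a-b|$. Moreover,*
$$(\sqrt a-\sqrt b)^2\le\Delta(a,b)\le2(\sqrt a-\sqrt b)^2\le2\Big(a\log\frac ab-a+b\Big).$$
*For $a+b>0$ and $y=(a-b)/(a+b)$, its partial derivatives are $2y-y^2$ and $-2y-y^2$. Both lie in $[-3,1]$.*

*Proof.* The square of a linear function divided by a positive linear function is jointly convex. The bound by $|a-b|$ follows from $|a-b|\le a+b$. The first two displayed inequalities follow from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$. The last follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$. Direct differentiation gives the partial derivatives. ∎

Lipschitz continuity alone would put a factor $N$ in place of $\Lambda$ in the next lemma. Independence of the seeds reduces it to a logarithm.

**Lemma EC.2.** *Let $w$ and $\tilde w$ take values in $[0,1]$. For $B\subseteq V$, $0<\gamma\le1/e$, and $\Lambda=\log(1/\gamma)$,*
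$$\sum_{v\in B}\big(D_{B,v}w-D_{B,v}\tilde w\big)_+\le12\Lambda\,\mathrm E_B|w-\tilde w|+12N\gamma .$$

*Proof.* Fix the seeds outside $B$, and put $\mu=\mathrm E_Bw$. If $\mu\le\gamma$, each $D_{B,v}w$ is at most $2\gamma$, and the claim follows. Assume $\mu>\gamma$.

The density $w/\mu$ has relative entropy at most $\log(1/\mu)\le\Lambda$ with respect to the product law of $x_B$. Against a product law, relative entropy is at least the sum of the relative entropies of the marginals. The marginal density of $x_v$ is $a_v/\mu$, where $a_v=\mathrm E_{B\setminus v}w$. Lemma EC.1 therefore gives $\sum_vD_{B,v}w\le2\mu\Lambda$.

Put $y_v=(a_v-\mu)/(a_v+\mu)$. Since $y_v^2\le\Delta(a_v,\mu)/\mu$,
$$\sum_{v\in B}\mathrm Ey_v^2\le2\Lambda.\tag{EC.6}$$

Apply the tangent inequality for $\Delta$ at $(a_v,\mu)$, and average over $x_v$. This gives
$$D_{B,v}w-D_{B,v}\tilde w\le\mathrm E_B[(w-\tilde w)g_v],\qquad g_v=2y_v-y_v^2-\mathrm E(2y_v+y_v^2).$$

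Let $P$ be the set of $v$ for which the left side is positive. It does not depend on $x_B$. With $F=\sum_{v\in P}g_v$, the sum in the lemma is at most $\mathrm E_B[\,|w-\tilde w|\,|F|\,]$.

Each $g_v$ depends only on $x_v$, so these variables are independent. They satisfy
$$|g_v-\mathrm Eg_v|\le4,\qquad|\mathrm Eg_v|=2\,\mathrm Ey_v^2,\qquad\mathrm{Var}\,g_v\le9\,\mathrm Ey_v^2 .$$
By (EC.6), $|\mathrm EF|\le4\Lambda$ and $\mathrm{Var}\,F\le18\Lambda$. Bernstein's inequality (Boucheron et al. 2013) gives
$$\mathrm P(|F|>12\Lambda)\le2\exp\Big(-\frac{(8\Lambda)^2}{2(18\Lambda+32\Lambda/3)}\Big)\le2\gamma .$$

Finally, $|F|\le6N$ and $|w-\tilde w|\le1$. Splitting the expectation according to whether $|F|\le12\Lambda$ proves the lemma. ∎
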